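# Varying coefficient regression at the independent-error rate under strong dependence and nonlinear, unit-specific error scales

Claude

*Autonomous unpublished manuscript*

**Abstract** In a varying coefficient model whose errors form a general linear process, the local polynomial estimator is asymptotically normal, but long-range dependence can make its rate slower than $(nh)^{1/2}$. We construct a sign-based estimator of all the coefficient functions and their scaled derivatives that is asymptotically normal at the rate $(nh)^{1/2}$, however slowly the average absolute correlation of the errors in the smoothing window tends to zero. Each unit may have its own unknown scale function, and the index variable may be heterogeneous or deterministic. The main assumptions are that the errors have smooth bivariate densities, that the regressors are weakly dependent within the window and have a common, smoothly varying law given the index, and that the local harmonic mean of the scale functions is not linear in the regressors. If the dependence among the regressors in the window is asymptotically negligible, the estimator can be studentized without estimating any error correlation. Lower bounds show that the resulting rate is optimal, and that neither the nonlinearity nor the common conditional law can simply be dropped.

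**Keywords** Heteroscedasticity · Linear process · Long-range dependence · Sign score · Varying coefficient model

## 1 Introduction

A varying coefficient model (VCM) is a linear regression of a response $Y$ on regressors $X$ whose coefficients are smooth functions of an index $Z$. With spatial or temporal data, the errors are often correlated over long distances, and their variability differs between units. Usually neither feature is known well enough to be modeled.

Robinson (2011) described such errors as $\sigma_ie_i$, where $\sigma_i$ is a unit-specific function of the covariates and $e_i$ is a linear process with general weights. Bandyopadhyay and Maity (2018) brought this framework to VCMs. Their Theorem 2 shows that the local polynomial estimator with bandwidth $h$ is asymptotically normal at the rate $c_n^{1/2}$, where

$$c_n\asymp\min(nh,\,1/t_n),\qquad t_n=\Big|n^{-2}\sum_{i\ne j}\operatorname{cov}(e_i,e_j)\Big|.$$

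Under strong dependence this rate can be arbitrarily slow. Both the rate and the limiting covariance then involve the unknown correlations.

Slow rates are familiar from long-memory regression. See Hall and Hart (1990) for fixed designs, Csörgő and Mielniczuk (1999) and Yang (2001) for random designs, and Guo and Koul (2008) and Kulik and Raimondo (2009) for heteroscedastic errors. Least absolute deviations does not avoid them (Koul and Mukherjee 1993). For VCMs with a constant scale, Benhaddou et al. (2026) obtain rates that deteriorate with the memory parameter, and Gupta et al. (2025) develop Wald tests for varying coefficients under spatial dependence.

Certain parts of a regression function are known to escape the effect of dependence. Examples are slopes (Robinson and Hidalgo 1997) and, under random design, the function up to an additive constant (Efromovich 1999; Kulik and Raimondo 2009). Zhang et al. (2024) and Ding et al. (2026) show that inference on the coefficient of a random regressor can remain valid under unknown error correlation.

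In this article we recover the rate $(nh)^{1/2}$ for the whole coefficient vector, including an intercept function. We keep the unit-specific scales of the original model and require no smoothness of them. The $Z_i$ need not have a common distribution or densities, so time-varying coefficients are covered. To our knowledge, the published results do not give this rate in this setting. We use a different estimator and some additional assumptions, which are compared with the earlier ones in Remark 2. The main one is that a local harmonic mean of the scales is not linear in $X$.

The method rests on the fact that $\sigma_ie_i$ has the sign of $e_i$, whatever the positive function $\sigma_i$ may be. A centered function of $X_i$ multiplied by this sign therefore has mean zero given all the errors. Several ingredients are borrowed. Conditioning on the errors is the route described by Ding et al. (2026). Instrumented sign scores appear in Chernozhukov et al. (2009), and centering by nonparametric regression follows Robinson (1988). We use a continuum of instruments as in Bierens (1982) and Carrasco and Florens (2000), and we treat the discontinuous criterion as in Pakes and Pollard (1989). That a varying scale can identify the location of an error is known from Newey and Steigerwald (1997) and Chen and Khan (2003).

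Section 2 gives the model and the estimator. Section 3 states the results, and Sect. 4 contains examples. The theorems are proved in Sect. 5, with supporting results in the Appendix.

## 2 Nonparametric varying coefficient model

### 2.1 Model specification

We observe $(Y_i,X_i,Z_i)$, with $X_i\in\mathbb R^L$ and $Z_i\in\mathbb R$, from

$$Y_i=X_i'\theta(Z_i)+\sigma_i(X_i,Z_i)e_i,\qquad i=1,\dots,n.$$

The functions $\sigma_i>0$ are unknown, and we abbreviate $\sigma_i(X_i,Z_i)$ to $\sigma_i$. The vector $e=(e_1,\dots,e_n)'$ is independent of the design $\{(X_i,Z_i)\}$, with $Ee_i=0$ and $Ee_i^2=1$. Put $\beta_{ij}=Ee_ie_j$. The variables and the scale functions may form triangular arrays.

The leading case is the linear process

$$e_i=\sum_{j=-\infty}^{\infty}\alpha_{ij}\epsilon_j,\qquad\sum_j\alpha_{ij}^2=1,\tag{1}$$

with independent innovations of mean zero and variance one. It includes spatial autoregressions and long-memory moving averages. Our theorems do not require (1), and Proposition 1 verifies their error conditions for it.

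### 2.2 Estimation

Fix a point $z$, a degree $p\ge0$, a kernel $K$ and a bandwidth $h$. Write

$$N=nh,\quad T_i=(Z_i-z)/h,\quad K_i=K(T_i),\quad J_i=1\{|T_i|\le1\},$$

$$g_i=(1,T_i,\dots,T_i^p/p!)',\qquad U_i=g_i\otimes X_i.$$

The target is $\gamma_0=[\theta(z)',h\theta^{(1)}(z)',\dots,h^p\theta^{(p)}(z)']'$. The estimator of Bandyopadhyay and Maity (2018) is

$$\hat\gamma=\Big(\sum_iK_iU_iU_i'\Big)^{-1}\sum_iK_iU_iY_i,$$

and it serves as our pilot. Singular sample matrices are inverted in the Moore–Penrose sense.

Let $\mathcal H$ be the real $L^2$ space of the standard normal law on $\mathbb R^L$. Let $W(x)\in\mathcal H$ be the function $u\mapsto\cos(u'x)+\sin(u'x)$. Then

$$\langle W(x),W(y)\rangle=\exp(-|x-y|^2/2).$$

We center these instruments by a local polynomial regression on the index. With $\hat M=N^{-1}\sum_iK_ig_ig_i'$, set

$$\hat W_i=W(X_i)-N^{-1}\sum_jK_j(g_i'\hat M^{-1}g_j)W(X_j).$$

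Let $\operatorname{sgn}y=1$ for $y>0$ and $-1$ otherwise, and define the score

$$S(\gamma)=N^{-1}\sum_iK_i\operatorname{sgn}(Y_i-U_i'\gamma)\,g_i\otimes\hat W_i\ \in\mathcal H^{p+1}.$$

Its squared norm is a finite double sum that involves $W$ only through the inner products above.

Our estimator $\tilde\gamma$ is any measurable choice that brings

$$\|S(\gamma)\|+\lambda_n|\gamma-\hat\gamma|\tag{2}$$

within $1/N$ of its infimum. Here $\lambda_n>0$ tends to zero slowly, for example $\lambda_n=1/\log N$.

## 3 Main results

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the units. We first state the conditions on the coefficients and the tuning parameters.

**(R)** Near $z$, $\theta$ has $p$ derivatives and $\theta^{(p)}$ is Lipschitz of degree $q\in(0,1]$.

**(K)** $K$ is bounded, nonnegative and zero outside $[-1,1]$. Also $h\to0$, $N\to\infty$, $Nh^{2(p+q)}=O(1)$, $\lambda_n\to0$ and $N\lambda_n^2\to\infty$.

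The design conditions allow the $Z_i$ to have different laws, including point masses.

**(D1)** $N^{-1}\sum_iEJ_i\le C$, and the eigenvalues of $M_n=E\hat M$ are at least $c$.

**(D2)** For $t$ near $z$, the law $P_t$ of $X_i$ given $Z_i=t$ does not depend on $i$ or $n$, and $\int|x|^4dP_t\le C$. As $t\to z$, $P_t\to P_z$ in total variation. The matrix $\int xx'dP_z$ is nonsingular. The function $w(t)=\int W\,dP_t$ satisfies $\|w(t)-w^\circ(t)\|\le C|t-z|^{p+q}$ for some $\mathcal H$-valued polynomial $w^\circ$ of degree at most $p$.

**(D3)** The following hold uniformly over square integrable $\psi_i=\psi_i(X_i,Z_i)$ that vanish when $J_i=0$.

- (a) $\operatorname{var}(\sum_i\psi_i)\le o(N)\sum_iE\psi_i^2$.
- (b) If $E(\psi_i\mid Z_i)=0$ for all $i$, then $c\sum_iE\psi_i^2\le\operatorname{var}(\sum_i\psi_i)\le C\sum_iE\psi_i^2$.
- (c) If in addition $|\psi_i|\le1$, the $k$th cumulant of $\sum_i\psi_i$ is $o(N^{k/2})$ for each $k\ge3$.

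For the errors and the scales, write $s_i=\operatorname{sgn}e_i$.

**(E1)** The densities $f_i$ of $e_i$ and $f_{ij}$ of $(e_i,e_j)$, $i\ne j$, exist. They are bounded by $C$ and Lipschitz of some degree $\nu\in(0,1]$ with constant $C$.

**(E2)** $N^{-2}\sum_{i\ne j}E(J_iJ_j)\,d_{ij}\to0$, where
$$d_{ij}=|\beta_{ij}|+|\operatorname{cov}(s_i,s_j)|+|f_{ij}(0,0)-f_i(0)f_j(0)|.$$

**(S1)** For $t$ near $z$, $\sigma_i(x,t)\ge c$ and $\int|x|^2\sigma_i^2(x,t)P_t(dx)\le C$.

**(S2)** $f_i(0)\ge c$, and there is a function $\bar\sigma:\mathbb R^L\to(0,\infty)$ such that, for $P_z$-almost every $x$,
$$N^{-1}\sum_if_i(0)\,E\Big[K_ig_ig_i'\Big\{\frac1{\sigma_i(x,Z_i)}-\frac1{\bar\sigma(x)}\Big\}\Big]\to0.$$
There is no $\eta\in\mathbb R^L$ with $\bar\sigma(x)=x'\eta$ for $P_z$-almost every $x$.

Thus $\bar\sigma$ is a local harmonic mean of the scales. If all the $\sigma_i$ equal one function $\sigma$ that is continuous in $t$, then $\bar\sigma=\sigma(\cdot,z)$.

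No rate is required in (E2). For linear processes it reduces to a condition on the correlations.

**Proposition 1** *Assume (D1), (D3)(a) and $N\to\infty$. Let (1) hold with uniformly integrable $\epsilon_j^2$, and with $|E\exp(\mathrm iu\epsilon_j)|\le(1+cu^2)^{-\kappa}$ for all $u$ and some $\kappa>1$. Suppose that $|\beta_{ij}|\le1-c$ for $i\neq j$, and that*

$$N^{-2}\sum_{i\ne j}E(J_iJ_j)|\beta_{ij}|\to0.\tag{3}$$

*Then (E1) and (E2) hold.*

If the pairs $(Z_i,Z_j)$ have uniformly bounded densities, (3) follows from $n^{-2}\sum_{i\ne j}|\beta_{ij}|\to0$.

We begin with consistency, which does not need (S2).

**Theorem 1** *Under (R), (K), (D1)–(D3), (E1), (E2) and (S1), both $\hat\gamma-\gamma_0$ and $\tilde\gamma-\gamma_0$ tend to zero in probability, and*

$$|\tilde\gamma-\gamma_0|\le2|\hat\gamma-\gamma_0|+O_p(N^{-1/2}/\lambda_n).$$

To state the limit law, define

$$\zeta_i=W(X_i)-w(Z_i),\qquad\rho_i=w(Z_i)-w^\circ(Z_i),\qquad b_i=X_i'\theta(Z_i)-U_i'\gamma_0,$$

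$$\Pi_n=N^{-1}\sum_iE(s_iK_ig_ig_i')\,M_n^{-1},\qquad v_i=s_ig_i-\Pi_ng_i.$$

Let $H_n:\mathbb R^{L(p+1)}\to\mathcal H^{p+1}$ be the linear map

$$H_n=\frac2N\sum_if_i(0)\,E\{K_i\sigma_i^{-1}(g_i\otimes\zeta_i)U_i'\}.$$

Write $H_n^*$ for its adjoint and $A_n=(H_n^*H_n)^{-1}H_n^*$. Finally, put

$$Q_n=\frac1N\sum_iK_i\,v_i\otimes\zeta_i,\qquad m_n=\frac1N\sum_iE\big[K_i\{2f_i(0)\sigma_i^{-1}b_i\,g_i\otimes\zeta_i+v_i\otimes\rho_i\}\big],$$

$$\mathcal B_n=A_nm_n,\qquad\Gamma_n=N\operatorname{var}(A_nQ_n\mid e).$$

These quantities have sample versions. Let $\hat H$ have columns $N^{1/4}\{S(\tilde\gamma)-S(\tilde\gamma+N^{-1/4}\iota_k)\}$, where the $\iota_k$ are the coordinate vectors, and let $\hat A=(\hat H^*\hat H)^{-1}\hat H^*$. With $\hat s_i=\operatorname{sgn}(Y_i-U_i'\tilde\gamma)$, set

$$\hat\Pi=\frac1N\sum_i\hat s_iK_ig_ig_i'\hat M^{-1},\qquad\hat V_i=K_i\hat A\{(\hat s_ig_i-\hat\Pi g_i)\otimes\hat W_i\},\qquad\hat\Gamma=\frac1N\sum_i\hat V_i\hat V_i'.$$

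**Theorem 2** *Assume the conditions of Theorem 1 and (S2).*

*(i) The bias $\mathcal B_n$ is nonrandom and $O(h^{p+q})$. With probability tending to one, the eigenvalues of $\Gamma_n$ lie in a fixed compact subset of $(0,\infty)$. Moreover,*

$$(nh)^{1/2}\,\Gamma_n^{-1/2}(\tilde\gamma-\gamma_0-\mathcal B_n)\to^d\mathcal N(0,I).$$

*(ii) If the two constants in (D3)(b) can be taken to be $1-o(1)$ and $1+o(1)$, then $\hat\Gamma-\Gamma_n\to^p0$. The limit in (i) then also holds with $\hat\Gamma$ in place of $\Gamma_n$.*

The following lower bounds hold even when the scales and the error law are known.

**Theorem 3** *(i) Let the $e_i$ be independent standard normal. Assume (D1), (D2) and (S1) with $h=n^{-1/\{2(p+q)+1\}}$. For large $n$, every estimator of $\theta(z)$ has error at least $c(nh)^{-1/2}$ with probability at least $1/4$, for some $\theta$ satisfying (R) with Lipschitz constant at most one.*

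*(ii) Let the design be arbitrary, and let $e\sim\mathcal N(0,\Omega)$ with $\Omega$ nonsingular. Suppose that $X_i'\eta=k_i\sigma_i$ almost surely for all $i$, where $\eta$ and $k=(k_1,\dots,k_n)'\ne0$ are nonrandom. Put $\delta=(k'\Omega^{-1}k)^{-1/2}$. For any $\theta$, every estimator of the coefficient vector at $z$ has error at least $\delta|\eta|/2$ with probability at least $1/4$ under $\theta$ or under $\theta+\delta\eta$.*

**Remark 1** With $h\asymp n^{-1/\{2(p+q)+1\}}$, Theorem 2 gives the rate $n^{-(p+q)/\{2(p+q)+1\}}$. By Theorem 3(i), this is optimal even for independent errors. The order of this bandwidth does not involve the dependence. If $Nh^{2(p+q)}\to0$, the bias is negligible, and Theorem 2(ii) gives confidence regions that use no distances, ordering or memory parameter.

**Remark 2** Theorem 2 replaces $c_n$ by $nh$, but its assumptions are not nested with those of Bandyopadhyay and Maity (2018). It dispenses with densities for the index and with the linear form (1). It adds the common conditional law in (D2), the weak dependence in (D3), the error densities and (S2). It also averages absolute rather than signed correlations. Under short-range dependence, $\hat\gamma$ has the same rate and may have a smaller variance.

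**Remark 3** Two of the added conditions cannot simply be removed. Take normal errors $e_i=(1-t)^{1/2}\epsilon_i+t^{1/2}k_i\epsilon_0$, with $k_i=\pm1$ and $t\to0$ arbitrarily slowly. They satisfy the error conditions of Proposition 1, and $k'\Omega^{-1}k=n/(1-t+nt)\le1/t$.

First let $\sigma_i=X_i'\eta$ and $k_i=1$. This includes a constant scale in a model with an intercept. Then $t_n\sim t$, and Theorem 3(ii) shows that no estimator has error of smaller order than $t_n^{1/2}$.

Next let $X_i=(1,X_{i2})'$ and $\sigma_i=|X_{i2}|$. Let $X_{i2}$ be uniform on $[1,2]$ for odd $i$ and on $[-2,-1]$ for even $i$. The scale is nonlinear under the pooled law, but there is no common law. Theorem 3(ii) applies with $k_i=\operatorname{sgn}X_{i2}$ and again gives the lower bound $t^{1/2}$.

## 4 Examples

We illustrate the conditions analytically. Throughout this section, (R) and (K) are assumed.

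**Example 1 (independent and locally dependent designs)** If the pairs $(X_i,Z_i)$ are independent and (D1) holds, then (D3)(a) is immediate, (D3)(b) holds with equality, and the cumulants in (D3)(c) are $O(N)$.

More generally, let the pairs have a dependency graph of bounded degree, as an $m$-dependent lattice field does. Suppose that $P(J_j=1\mid X_i,Z_i)\le\omega_n\to0$ on $\{J_i=1\}$ for $j\ne i$. The Cauchy–Schwarz inequality gives $|E\psi_i\psi_j|\le\omega_n(E\psi_i^2E\psi_j^2)^{1/2}$. Joint cumulants vanish unless their indices form a connected set, so the cumulants in (c) are again $O(N)$. Hence (D3) holds in the form needed for Theorem 2(ii).

**Example 2 (long memory)** Let $z\in(0,1)$, and let $K$ be the Epanechnikov kernel. Let the $Z_i$ be independent uniform variables on $[0,1]$, or let $Z_i=i/n$. Take $X_i=(1,X_{i2})'$, with independent standard normal $X_{i2}$ that are independent of the index. Let $\sigma_i^2=1+X_{i2}^2$ for odd $i$ and $\sigma_i^2=1+2X_{i2}^2$ for even $i$. Let $e$ be stationary Gaussian with $\beta_{ij}\asymp(1+|i-j|)^{-\mu}$, where $0<\mu<1$.

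Here $\bar\sigma$ is a nonconstant even function of $x_2$, and all the conditions of Theorem 2 hold. For $p=q=1$ and $h=n^{-1/5}$, we get $\tilde\gamma-\gamma_0=O_p(n^{-2/5})$ for every $\mu$.

In contrast, given the design, the first coordinate of $N^{-1}\sum_iK_iU_i\sigma_ie_i$ is normal with variance at least $cn^{-\mu}(N^{-1}\sum_iK_i)^2$. So $\hat\gamma-\gamma_0$ is not $o_p(n^{-\mu/2})$. At $\mu=1/5$, the comparison is between $n^{-2/5}$ and $n^{-1/10}$.

**Example 3 (an arbitrarily dependent index)** Let the $X_i$ be i.i.d. and independent of the index, with finite fourth moments and nonsingular $EX_iX_i'$. Let the scale be a common function $\sigma$ that satisfies (S1) and is continuous in $t$, with $\sigma(\cdot,z)$ nonlinear. Let the errors satisfy $f_i(0)\ge c$ and the error conditions of Proposition 1 other than (3). Of the $Z_i$, assume only that

$$N^{-2}\sum_{i\ne j}J_iJ_j|\beta_{ij}|\to^p0,$$

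and that $\sum_iJ_i\le CN$ and $\hat M\ge cI$ with probability tending to one.

There are then sets of index values, of probability tending to one, on which these bounds hold and the double sum tends to zero uniformly. Theorem 2 applies to every deterministic sequence from these sets. Hence, if $Nh^{2(p+q)}\to0$, conditioning on the index gives $N^{1/2}\hat\Gamma^{-1/2}(\tilde\gamma-\gamma_0)\to^d\mathcal N(0,I)$.

## 5 Proof of Theorems

Write $a=N^{-1/2}$. When $J_i=1$, we have $|U_i|\le C|X_i|$, $|b_i|\le Ch^{p+q}|X_i|$ and $\|\rho_i\|\le Ch^{p+q}$. Also $\|\zeta_i\|\le2$ and $h^{p+q}=O(a)$. Hence $\|H_n\|\le C$ and $\|m_n\|=O(h^{p+q})$.

Applying (D3)(b) coordinatewise, given $e$, shows that $\|Q_n\|=O_p(a)$. Lemma 3 of the Appendix shows that, for any $\delta_n\to0$ and uniformly in $|D|\le\delta_n$,

$$S(\gamma_0+D)=Q_n+m_n-H_nD+o_p(a+|D|).\tag{4}$$

### 5.1 Proof of Theorem 1

We have

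$$\hat\gamma-\gamma_0=\Big(N^{-1}\sum_iK_iU_iU_i'\Big)^{-1}N^{-1}\sum_iK_iU_i(\sigma_ie_i+b_i).$$

By Lemma 1(a), the matrix being inverted differs from its mean by $o_p(1)$. By (D2), that mean is at least $cM_n\otimes I$. The term in $e_i$ is $o_p(1)$ by Lemma 1(b), and the term in $b_i$ is $O_p(a)$. Thus $\hat\gamma$ is consistent.

By (4), $\|S(\gamma_0)\|=O_p(a)$. Comparing the values of (2) at $\tilde\gamma$ and $\gamma_0$ gives

$$\lambda_n|\tilde\gamma-\hat\gamma|\le\lambda_n|\gamma_0-\hat\gamma|+O_p(a).$$

This implies the stated inequality. Consistency of $\tilde\gamma$ follows because $a/\lambda_n\to0$. □

### 5.2 Proof of Theorem 2

*Step 1: $H_n$ is uniformly injective.* Conditioning on $Z_i$ gives

$$H_n=\frac2N\sum_if_i(0)\,E\Big[K_ig_ig_i'\otimes\int\frac{\{W(x)-w(Z_i)\}x'}{\sigma_i(x,Z_i)}P_{Z_i}(dx)\Big].$$

The integrand has norm at most $C|x|$, and (D2) implies $\int|x|\,d|P_t-P_z|\to0$ as $t\to z$. We may therefore replace $P_{Z_i}$ by $P_z$ and $w(Z_i)$ by $w(z)$, with error $o(1)$. By (S2) and dominated convergence, $H_n=2M_n^f\otimes\Delta+o(1)$, where

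$$M_n^f=\frac1N\sum_if_i(0)E(K_ig_ig_i')\ge cI,\qquad\Delta\eta=\int\{W(x)-w(z)\}\frac{x'\eta}{\bar\sigma(x)}P_z(dx).$$

The integral exists because (S1) and (S2) imply $\bar\sigma\ge c$.

Suppose that $\Delta\eta=0$, and let $k_0=\int x'\eta/\bar\sigma(x)\,P_z(dx)$. Then $W$ integrates to zero against the finite signed measure $\{x'\eta/\bar\sigma(x)-k_0\}P_z(dx)$. Separating the even and odd parts in $u$ shows that the Fourier transform of this measure vanishes. Hence $x'\eta=k_0\bar\sigma(x)$ almost everywhere. Condition (S2) forces $k_0=0$, and (D2) then forces $\eta=0$.

So $\Delta$ is injective on $\mathbb R^L$. For large $n$ it follows that

$$\|H_nD\|\ge c|D|\quad\text{for all }D.\tag{5}$$

In particular, $\|A_n\|\le C$ and $\mathcal B_n=O(h^{p+q})$.

*Step 2: linear representation.* Put $\tilde D=\tilde\gamma-\gamma_0$. By (2) and the triangle inequality, for every $D$,

$$\|S(\gamma_0+\tilde D)\|\le\|S(\gamma_0+D)\|+\lambda_n|\tilde D-D|+a^2.\tag{6}$$

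Theorem 1 allows us to use (4) at $\tilde D$. Taking $D=0$ in (6) and using (5) gives $\{c-o_p(1)\}|\tilde D|\le O_p(a)$. Hence $\tilde D=O_p(a)$.

Now let $y=Q_n+m_n$ and $D^\circ=A_ny=O_p(a)$. From (4) and (6),

$$\|y-H_n\tilde D\|\le\|y-H_nD^\circ\|+o_p(a).$$

Since $H_nD^\circ$ is the orthogonal projection of $y$ on the range of $H_n$,

$$\|H_n(\tilde D-D^\circ)\|^2=\|y-H_n\tilde D\|^2-\|y-H_nD^\circ\|^2=o_p(a^2).$$

By (5),

$$\tilde\gamma-\gamma_0-\mathcal B_n=A_nQ_n+o_p(a).\tag{7}$$

*Step 3: the covariance matrix.* Define

$$V_i=K_iA_n(g_i\otimes\zeta_i),\qquad V_i^\circ=K_iA_n\{(\Pi_ng_i)\otimes\zeta_i\}.$$

These are bounded functions of $(X_i,Z_i)$. They vanish when $J_i=0$ and have mean zero given $Z_i$. Also $A_nQ_n=N^{-1}\sum_i(s_iV_i-V_i^\circ)$. Let

$$G_n=N^{-1}\sum_i(s_iV_i-V_i^\circ)(s_iV_i-V_i^\circ)'.$$

Since $s_i^2=1$, each summand is affine in $s_i$. Lemma 1 and (D3)(b) therefore give

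$$G_n=E(G_n\mid e)+o_p(1)=EG_n+o_p(1),\qquad cE(G_n\mid e)\le\Gamma_n\le CE(G_n\mid e).\tag{8}$$

The matrix $EG_n$ is bounded. Independence of the errors and the design gives

$$EG_n\ge N^{-1}\sum_i\operatorname{var}(s_i)\,EV_iV_i'.$$

Because $f_i$ is bounded and $Ee_i=0$, we have $Ee_i^+=Ee_i^-\ge c$. By the Cauchy–Schwarz inequality, both signs have probability at least $c^2$. So $\operatorname{var}(s_i)$ is bounded away from zero.

For a unit vector $x$, the identity $A_nH_n=I$ gives

$$1=\frac2N\sum_if_i(0)E\{\sigma_i^{-1}(x'V_i)(U_i'x)\}\le C\Big\{\frac1N\sum_iE(x'V_i)^2\Big\}^{1/2}.$$

Thus $EG_n\ge cI$, and (8) proves the claim about the eigenvalues of $\Gamma_n$.

*Step 4: normality.* Condition on a value of $e$ for which those eigenvalue bounds hold. For a unit vector $x$, the variable

$$N^{-1/2}\sum_ix'\Gamma_n^{-1/2}(s_iV_i-V_i^\circ)$$

has mean zero and variance one. By (D3)(c), its higher cumulants tend to zero, uniformly over such $e$. The method of moments gives a standard normal limit along every sequence of such values, and hence unconditionally. The Cramér–Wold device and (7) complete the proof of (i).

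*Step 5: studentization.* By (4) and $\tilde D=O_p(a)$, we have $\hat H-H_n=o_p(1)$. Then (5) gives $\hat A-A_n=o_p(1)$.

By (11) in the Appendix, $N^{-1}\sum_iJ_i|\hat s_i-s_i|=o_p(1)$. With Lemma 1, this gives $\hat\Pi-\Pi_n=o_p(1)$. By (10), $\hat W_i-\zeta_i=o_p(1)$ uniformly in the window. All the factors in $\hat V_i$ are $O_p(1)$ uniformly in the window, so $\hat\Gamma-G_n=o_p(1)$.

Under the hypothesis of (ii), relation (8) gives $\Gamma_n-G_n=o_p(1)$, which proves (ii). □

### 5.3 Proof of Theorem 3

If two laws have Kullback–Leibler divergence at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two laws, any estimator then errs by at least half the distance between the parameters, with probability at least $1/4$.

For (i), take a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. Compare the zero function with

$$\theta(t)=c_0h^{p+q}\phi\{(t-z)/h\}\,(1,0,\dots,0)'.$$

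For small $c_0$, its Lipschitz constant in (R) is at most one. The divergence is

$$\tfrac12\sum_iE\{X_i'\theta(Z_i)/\sigma_i\}^2\le Cc_0^2Nh^{2(p+q)}=Cc_0^2,$$

which is at most $1/2$ for small $c_0$. The two values at $z$ differ by $c_0N^{-1/2}$.

For (ii), the vector $(Y_i/\sigma_i)_{i\le n}$ is normal with covariance $\Omega$ given the design. Replacing $\theta$ by $\theta+\delta\eta$ shifts its mean by $\delta k$. The divergence is $\delta^2k'\Omega^{-1}k/2=1/2$. □

## Appendix: Supporting results

Lemmas 1–3 assume the conditions of Theorem 1. Define

$$\chi_i(u)=1\{e_i\le u\}-1\{e_i\le0\},\qquad\ell_i=\chi_i(a)/a,\qquad u_i(D)=(U_i'D-b_i)/\sigma_i.$$

Then $\operatorname{sgn}\{Y_i-U_i'(\gamma_0+D)\}=s_i-2\chi_i(u_i(D))$. When $J_i=1$, we have $|u_i(D)|\le C(a+|D|)|X_i|$. Conditions (D1), (D2) and (D3)(a) imply

$$E\Big\{N^{-1}\sum_iJ_i(1+|X_i|)^2\Big\}^2\le C.\tag{9}$$

**Lemma 1** *Let $B_i=B_i(X_i,Z_i)$ take values in a separable Hilbert space, vanish when $J_i=0$, and satisfy $N^{-1}\sum_iE\|B_i\|^2\le C$. Then:*

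*(a) $N^{-1}\sum_i(B_i-EB_i)\to0$ in mean square, uniformly over such arrays;*

*(b) $N^{-1}\sum_iy_iB_i\to^p0$ for each of the choices $y_i=e_i$, $y_i=s_i-Es_i$ and $y_i=\ell_i-f_i(0)$;*

*(c) $N^{-1}\sum_is_iB_i$ differs by $o_p(1)$ from its mean and from its conditional mean given $e$.*

*Proof* Part (a) is (D3)(a), summed over coordinates.

For (b), condition (E1) shows that all three choices satisfy $E|y_i|\le C$, $Ey_i^2\le C/a$ and $|Ey_iy_j|\le d_{ij}+Ca^\nu$ for $i\ne j$. Fix $R>0$. The terms with $\|B_i\|>R$ contribute at most $C/R$ in expected norm. By (9), the sum of the remaining terms has second moment at most

$$CR^2\Big\{a+a^\nu+N^{-2}\sum_{i\ne j}E(J_iJ_j)d_{ij}\Big\}\to0.$$

Letting $R\to\infty$ proves (b).

The first claim in (c) follows from (b) and from (a) applied to $(Es_i)B_i$. The second is (a) applied given $e$. □

**Lemma 2** *Let $F_i=K_ig_i\otimes\zeta_i$ and $\delta_n\to0$. Uniformly in $|D|\le\delta_n$,*

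$$N^{-1}\sum_iF_i\,\chi_i(u_i(D))=N^{-1}\sum_if_i(0)E\{F_iu_i(D)\}+o_p(a+|D|).$$

*Proof* Put $R_i(u)=\chi_i(u)-u\ell_i$. As a function of $e_i$, it has Lebesgue integral zero and $L^1$ norm at most $2|u|$, and it vanishes when $|e_i|>|u|+a$. For $i\ne j$, we may therefore replace $f_{ij}(y,y')$ by $f_{ij}(y,y')-f_{ij}(0,y')$ when computing $ER_i(u)R_j(u')$. By (E1),

$$|ER_i(u)R_j(u')|\le C|u||u'|(|u|+a)^\nu,\qquad ER_i(u)^2\le C(|u|+u^2/a).$$

These bounds use no decay of the dependence.

Let $a\le r\le1$, and let $u_i$ be functions of the design with $|u_i|\le Cr|X_i|$ in the window. Conditioning on the design and using (9), we obtain

$$E\Big\|N^{-1}\sum_iF_iR_i(u_i)\Big\|^2\le C(ar^2+r^{2+\nu})\le Cr^{2+\nu}.$$

The same bound holds with $J_i$ in place of $F_i$.

We may assume $\delta_n\ge a$. Consider the radii $r=2^ma<2\delta_n$, $m\ge0$, and fix $\tau\in(0,1)$. Cover each ball $\{|D|\le r\}$ by at most $C_\tau$ balls of radius $\tau r$ centered in it. On a small ball with center $D_0$, and in the window,

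$$u_i^-\le u_i(D)\le u_i^+,\qquad u_i^\pm=u_i(D_0)\pm C\tau r|X_i|.$$

Since $\chi_i$ is nondecreasing and $\ell_i\ge0$,

$$|R_i(u_i(D))-R_i(u_i^-)|\le R_i(u_i^+)-R_i(u_i^-)+2(u_i^+-u_i^-)\ell_i.$$

Apply Chebyshev's inequality to the three averages $N^{-1}\sum_iF_iR_i(u_i^-)$ and $N^{-1}\sum_iJ_iR_i(u_i^\pm)$. All have norm at most $\tau r$, for every radius and center, outside an event of probability at most

$$C_\tau'\sum_rr^\nu=O(\delta_n^\nu).$$

Every $D$ with $|D|\le\delta_n$ lies in one of the large balls with $r\le2(a+|D|)$. Outside the exceptional event, therefore,

$$\sup_{|D|\le\delta_n}\frac{\|N^{-1}\sum_iF_iR_i(u_i(D))\|}{a+|D|}\le C\tau\Big(1+N^{-1}\sum_iJ_i|X_i|\ell_i\Big).$$

The last average has bounded mean and $\tau$ is arbitrary, so the supremum is $o_p(1)$.

It remains to treat $N^{-1}\sum_iF_iu_i(D)\ell_i$, which is affine in $D$. Apply Lemma 1(b) to $F_iU_i'/\sigma_i$ and $F_ib_i/(a\sigma_i)$ to replace $\ell_i$ by $f_i(0)$. Then apply Lemma 1(a) to pass to expectations. □

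**Lemma 3** *Expansion (4) holds.*

*Proof* By Lemma 1, $\hat M=M_n+o_p(1)$. Local polynomial regression reproduces $w^\circ$, so

$$\hat W_i=\zeta_i+\rho_i-N^{-1}\sum_jK_j(g_i'\hat M^{-1}g_j)(\zeta_j+\rho_j).$$

By (D3)(b) and the bound on $\rho_j$, we have $N^{-1}\sum_jK_jg_j\otimes(\zeta_j+\rho_j)=O_p(a)$. Hence

$$\max_{i:J_i=1}\|\hat W_i-\zeta_i\|=O_p(a).\tag{10}$$

Because the $f_i$ are bounded,

$$\sup_{|D|\le\delta_n}\frac1N\sum_iJ_i|\chi_i(u_i(D))|\le\frac1N\sum_iJ_i1\{|e_i|\le C(a+\delta_n)|X_i|\}=o_p(1).\tag{11}$$

Let $S^\circ=N^{-1}\sum_iK_is_i\,g_i\otimes\hat W_i$. By (10), (11) and Lemma 2, uniformly in $|D|\le\delta_n$,

$$S(\gamma_0+D)=S^\circ-H_nD+\frac2N\sum_if_i(0)E(F_ib_i/\sigma_i)+o_p(a+|D|).$$

Substituting the formula for $\hat W_i$ gives the identity

$$S^\circ=\frac1N\sum_iK_i(s_ig_i-\Pi^\circ g_i)\otimes(\zeta_i+\rho_i),\qquad\Pi^\circ=\frac1N\sum_is_iK_ig_ig_i'\hat M^{-1}.$$

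Lemma 1(c) gives $\Pi^\circ=\Pi_n+o_p(1)$. Hence

$$S^\circ=Q_n+N^{-1}\sum_iK_iv_i\otimes\rho_i+o_p(a).$$

Since $\rho_i/a$ is bounded in the window, Lemma 1(a) and (c) show that the last average differs from its mean by $o_p(a)$. Collecting the terms gives (4). □

**Proof of Proposition 1** Let $\varphi_j$ be the characteristic function of $\epsilon_j$. Let $\Phi_i$ and $\Phi_{ik}$ be those of $e_i$ and $(e_i,e_k)$, for $i\ne k$. Since $\prod_j(1+x_j)\ge1+\sum_jx_j$ for $x_j\ge0$,

$$|\Phi_{ik}(u,v)|\le\{1+c(u^2+v^2+2\beta_{ik}uv)\}^{-\kappa}\le\{1+c'(u^2+v^2)\}^{-\kappa}.$$

The last bound also holds for $|\Phi_i(u)\Phi_k(v)|$. It is integrable against $1+|(u,v)|^\nu$ when $0<\nu<\min(1,2\kappa-2)$. Fourier inversion gives (E1).

Put $\pi_{ik}=\sum_j\alpha_{ij}^2\alpha_{kj}^2$. We claim that $d_{ik}\to0$ along any sequence of pairs for which $|\beta_{ik}|+\pi_{ik}\to0$. Start from

$$\varphi_j(x+y)-\varphi_j(x)\varphi_j(y)=E\{(e^{\mathrm ix\epsilon_j}-1)(e^{\mathrm iy\epsilon_j}-1)\}-\{\varphi_j(x)-1\}\{\varphi_j(y)-1\}.$$

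The right side is bounded by $2|xy|$. By uniform integrability, it equals $-xy+o(|xy|)$ as $(x,y)\to0$, uniformly in $j$ and $n$. Hence

$$|\varphi_j(x+y)-\varphi_j(x)\varphi_j(y)e^{-xy}|\le|xy|\,\omega(|x|+|y|)$$

for a finite nondecreasing function $\omega$ with $\omega(0+)=0$.

Fix $u$, $v$ and $\tau>0$, and take $x=u\alpha_{ij}$ and $y=v\alpha_{kj}$. At most $2(u^2+v^2)/\tau^2$ indices $j$ have $|x|+|y|>\tau$. Comparing the two products over $j$ factor by factor gives

$$|\Phi_{ik}(u,v)-\Phi_i(u)\Phi_k(v)e^{-uv\beta_{ik}}|\le C_{u,v}\{\omega(\tau)+\tau^{-2}\pi_{ik}^{1/2}\}.$$

So $\Phi_{ik}(u,v)-\Phi_i(u)\Phi_k(v)\to0$ pointwise. By dominated convergence, $f_{ik}(y,y')-f_i(y)f_k(y')\to0$ uniformly. The errors have unit variance and are therefore tight, so $\operatorname{cov}(s_i,s_k)\to0$ as well. This proves the claim.

Since $d_{ik}$ is bounded, the claim implies $d_{ik}\le\tau+C_\tau(|\beta_{ik}|+\pi_{ik})$ for every $\tau>0$. Also

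$$\sum_{i,k}J_iJ_k\pi_{ik}=\sum_j\Big(\sum_iJ_i\alpha_{ij}^2\Big)^2\le\sum_{j,l}\Big(\sum_iJ_i\alpha_{ij}\alpha_{il}\Big)^2=\sum_{i,k}J_iJ_k\beta_{ik}^2.$$

By (3) and (D1), the right side has mean $o(N^2)$. By (D1) and (D3)(a), $E(\sum_iJ_i)^2\le CN^2$. The upper limit of the average in (E2) is thus at most $C\tau$ for every $\tau>0$, which proves (E2). □
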